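# Nested algorithms for systems of nonlinear equations whose components have unequal costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study derivative-free methods for a system of $n$ equations near a zero where the Jacobian is nonsingular and Lipschitz continuous. Only evaluations of the equations are counted as work. We describe a class of nested methods, in which different equations are linearized on different time scales. The simplest use the same evaluation counts as Brent's methods and have a higher guaranteed order. Another evaluates the $d$th equation at a rate $O(d/\log(d+1))$, for all $d$ at once and independently of $n$. We prove that no deterministic method can improve these rates by more than a constant factor. This determines the optimal Ostrowski efficiency, within an absolute constant, for arbitrary additive or submodular costs. The gain over Brent's guarantee can be of order $\log n/\log\log n$. We find the exact asymptotic constant for a class of additive costs, and bound the second-order term for equal costs.

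## 1. Introduction

Let $x_0,x_1,\dots$ be approximations to a zero $x^*\in R^n$ of $f=(f_1,\dots,f_n)^T$, and let $W_i$ be the total work needed to obtain $x_i$. As in Brent (1973), the *order* and the *efficiency* are

$$\liminf_{i\to\infty}\,(-\log\|x_i-x^*\|)^{1/i}\qquad\text{and}\qquad E=\liminf_{i\to\infty}\frac{\log(-\log\|x_i-x^*\|)}{W_i}.$$

Norms are Euclidean and arithmetic is exact and free. Each iteration makes at least one evaluation. Our hypothesis is that of Brent's Theorem 2.

**(A)** In a ball about the zero $x^*$, the function $f$ has a Jacobian $J$ with Lipschitz constant $M$, and $A=J(x^*)$ is nonsingular.

By "sufficiently close to $x^*$" we mean within a distance depending only on the method, the radius of the ball, and bounds for $M$, $\|A\|$ and $\|A^{-1}\|$.

Brent's method $T_k$ combines the elimination idea of Brown (1969) with the reuse of derivatives studied by Traub (1964) and Shamanskii (1967). We number the components in the reverse of Brent's order. His theorem then says that order $k+1$ is obtained with $d+k$ evaluations of $f_d$ per iteration. He notes that components may differ in cost or share work, and asks for the best possible efficiency (see also Brent (1972)).

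In $T_k$ one parameter serves every component, although the best choice for $f_d$ alone is about $k=d/\log d$. We show that this compromise is unnecessary. If a method of order $\rho$ evaluates $f_d$ exactly $q$ times per iteration, call $\nu_d=q/\log\rho$ the *rate* of $f_d$. Thus an error $\varepsilon$ costs about $\nu_d\log\log(1/\varepsilon)$ evaluations of $f_d$. Put

$$\psi(d)=\frac{d}{1+\log d},$$

which is increasing for $d\ge1$.

After an example in § 2, we define the methods in §§ 3 and 4. In § 5 we prove a local convergence theorem under (A). One special case raises the order $k+1$ to $\frac12\big(k+1+\sqrt{(k+1)^2+4}\,\big)$ with no additional evaluations per iteration, which Brent obtained only for $n=1$. Another gives $\nu_d\le50\,\psi(d)$ for every $d$.

In § 6 we show that, for any deterministic method, the $d$th smallest rate is at least $\psi(d)/4$ in the worst case. The consequences for efficiency are drawn in § 7. In particular, if the components cost $w_1\ge\dots\ge w_n>0$, the optimal efficiency is within constant factors of $1/\sum w_d\psi(d)$. In § 8 we say what remains open.

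Several ingredients come from earlier work. Block forms of the methods of Brown and Brent are due to Martínez (1979). Solving an inner subsystem before each outer step is the principle of multilevel Newton methods and nonlinear elimination (Rabbat, Sangiovanni-Vincentelli and Hsieh (1979); Lanzkron, Rose and Wilkes (1996)). Our opening step uses old slopes to place new interpolation points, as do the scalar methods with memory of Traub (1964) and the secant methods of Wolfe (1959) and Gragg and Stewart (1976). The schedules of § 4 use a binary counter, in the manner of Bentley and Saxe (1980).

The lower bound joins the perturbation argument of Brent, Winograd and Wolfe (1973) for one equation to a quantitative form of the triangular count of Rabin (1972) for linear systems. Other bounds on order concern stationary iterations (Woźniakowski (1974)) or iterations without memory (Colbrook (2026), Castro Marín (2026)). We know of no earlier determination of the optimal efficiency for unequal costs.

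## 2. An illustration: one expensive equation

Suppose that $f_1$ is much more expensive than the other components. The cheap equations define a curve, on which we must find a zero of $f_1$. The slope of $f_1$ along the curve costs one extra evaluation of $f_1$, so it should be renewed often. The derivative information for the cheap equations costs about $n^2/2$ evaluations, so it should be renewed rarely. As that information ages, we compensate by making more of the cheap corrections which return a point to the curve.

One of the methods below does this, and has order greater than 81. Each iteration evaluates $f_1$ twelve times, and each other $f_d$ exactly $d+119$ times. For order 81, method $T_{80}$ needs 81 and $d+80$ evaluations respectively.

For instance, let $n=1000$, $w_1=10^5$, and $w_d=1$ for $d>1$. The nested method has efficiency at least $2.41\times10^{-6}$. The best value given by Brent's theorem is $1.62\times10^{-6}$, at $k=5$.

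## 3. A class of nested methods

A method is specified by the following *design*.

- A partition of $1,\dots,n$ into consecutive blocks $B_1,\dots,B_m$. Let $n_j=\max B_j$ and $p=|B_1|$, and let $F_j$ be the vector of components of $f$ in $B_j$.
- Integers $\lambda\ge2$ and $P\ge1$. Put $K=\lambda^P$.
- Integer *lags* $0=\Delta_1(\tau)\le\dots\le\Delta_m(\tau)\le\tau$, for $\tau=0,\dots,P-1$.

The method stores a point $x$, positive numbers $h$ and $g$, and an $n\times|B_j|$ matrix $V_j$ for each block. The columns of $V_j$ are directions which change $F_j$ while leaving $F_{j+1},\dots,F_m$ almost unchanged.

To start, put $\theta=\|f(x_0)\|$, and stop if $\theta=0$. Let $(V_1,\dots,V_m)$ be the inverse of the forward difference Jacobian at $x_0$ with step $\theta$. Put $h=\theta^{1/2}$ and $g=\theta^{1/4}$.

An iteration has stages $\tau=0,\dots,P-1$. In stage $\tau$ we put

$$H=h^{\lambda^\tau},\qquad b_j=\lambda^{\tau-\Delta_j(\tau)}.$$

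Block $j$ is *due* if $\tau=0$ or if $b_j$ differs from its value in the previous stage.

We define procedures $C_m,\dots,C_1$ recursively. Let $\Phi_m(x)=x$. For $j<m$, let $\Phi_j$ consist of $b_j/b_{j+1}$ successive applications of $C_{j+1}$. Procedure $C_j(x)$ is as follows.

1. Compute $z=\Phi_j(x)$ and evaluate $F_j(z)$.
2. If block $j$ is due and has not yet been renewed in this stage, *renew* it. That is, for each column $v_e$ of $V_j$, compute $y_e=\Phi_j(z+Hv_e)$ and evaluate $F_j(y_e)$. Then replace $V_j$ by $YG^{-1}$, where $Y$ has columns $y_e-z$ and $G$ has columns $F_j(y_e)-F_j(z)$.
3. Return $z-V_jF_j(z)$.

Each stage applies $C_1$ to the current point $\lambda-1$ times in succession. The first application in stage 0 is replaced by the following *opening step*, which uses the same numbers of evaluations. Here $v_1,\dots,v_p$ are the columns of $V_1$, and $u_0=x$.

1. For $e=1,\dots,p$, compute $y_e=\Phi_1(u_{e-1}+hg^{e-1}v_e)$ and $u_e=y_e-V_1F_1(y_e)$.
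2. Compute $z=\Phi_1(u_p)$ and evaluate $F_1(z)$. Renew $V_1$ as $YG^{-1}$, using these points $y_e$ and $z$.
3. Return $z-V_1F_1(z)$.

The point reached after the last stage is the next iterate. Finally, with $L=\log(1/h)$, we replace $(h,g)$ by $(L^2h^Kg^p,\ L^2h)$.

Apart from renewals, a call of $C_j$ evaluates $F_l$ exactly $b_j/b_l$ times for $l\ge j$. Renewing block $j$ adds $|B_j|\,b_j/b_l$ evaluations of $F_l$. Hence the number of evaluations of $F_l$ per iteration is

$$q_l=\sum_{\tau=0}^{P-1}\Big((\lambda-1)\lambda^{\Delta_l(\tau)}+\sum_{j\le l,\ j\text{ due}}|B_j|\,\lambda^{\Delta_l(\tau)-\Delta_j(\tau)}\Big).\tag{1}$$

The method of § 2 has blocks of size one, $\lambda=3$, $P=4$, and $\Delta_j(\tau)=\tau$ for $j>1$.

## 4. A class of schedules based on binary counting

Formula (1) places two demands on the lags. Blocks of large index should seldom be due. The lags should also grow slowly with the index, since otherwise renewing one block is very expensive for the blocks after it. The following designs meet both demands.

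Let $P$ be a power of two, and write $\tau=\sum_k\tau_k2^k$ in binary. For $0\le c<P$ define

$$D_c(\tau)=\sum_{i=1}^{c}\tau_{\lfloor\log_2i\rfloor}.$$

Then $D_0=0$, each difference $D_c-D_{c-1}$ is 0 or 1, and $D_{Q-1}(\tau)=\tau\bmod Q$ for every power of two $Q\le P$.

Give component $d$ the *class* $\min\{\lfloor\log_{2\lambda}d\rfloor,\,P-1\}$. In a *binary design*, each block lies within one class, and a block of class $c$ has lag $D_c(\tau)$.

## 5. Local convergence theorems

**THEOREM 1.** *Suppose that* (A) *holds and $x_0$ is sufficiently close to $x^*$. For any design, the method of § 3 is well-defined, and converges to $x^*$ with order at least*

$$\rho=\tfrac12\big(K+\sqrt{K^2+4p}\,\big).$$

**THEOREM 2.** *For each $n$ there is a design whose rates, computed with the order $\rho$ of Theorem 1, satisfy*

$$\nu_d\le50\,\psi(d)\qquad(d=1,\dots,n).$$

*Its blocks may be taken to be the nonempty sets $\{d\le n:4^c\le d<4^{c+1}\}$.*

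When $P=1$, formula (1) reduces to $q_l=n_l+K-1$. Blocks of size one and $K=k+1$ give the evaluation counts of $T_k$, with the higher order stated in § 1. A single block and $K=k\ge2$ give the $n+k-1$ vector evaluations of Brent's secant method $S_k$, with order $\frac12(k+\sqrt{k^2+4n})$ in place of $\frac12(k+\sqrt{k^2+4})$.

We turn to the proofs. Let $A_j$ consist of the rows of $A$ in $B_j$, and put

$$r_j(x)=\sum_{l\ge j}\|F_l(x)\|,\qquad\delta(V_j)=\|A_jV_j-I\|+\sum_{l>j}\|A_lV_j\|,$$

with $r_{m+1}=0$. In Lemmas 1 to 3, $\sigma$ is sufficiently small and $h\le\sigma$. Implied constants depend only on the design, the bounds for $M$, $\|A\|$ and $\|A^{-1}\|$, and the constants implied in the hypotheses.

For $x$ and $y$ within $O(H)$ of $x^*$, (A) gives

$$f(y)-f(x)=A(y-x)+O(H\|y-x\|).\tag{2}$$

In particular $\|x-x^*\|$ and $r_1(x)$ are comparable. If $V_j=O(1)$ and $z=x^*+O(H)$, then (2) also gives

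$$r_j\big(z-V_jF_j(z)\big)\le r_{j+1}(z)+O\big((\delta(V_j)+H)\|F_j(z)\|\big).\tag{3}$$

**LEMMA 1.** *Let $V_j=O(1)$, $\delta(V_j)=O(\sigma)$ and $z=x^*+O(H)$. Suppose that, for each column $v_e$ of $V_j$, there is $t_e\in(0,H]$ with*

$$y_e-z=t_e(v_e+O(\sigma)),\qquad r_{j+1}(y_e)+r_{j+1}(z)=O(h^{b_j}t_e).$$

*Then $G$ is nonsingular, $YG^{-1}=V_j+O(\sigma)$, and $\delta(YG^{-1})=O(h^{b_j})$.*

*Proof.* Divide column $e$ of both $Y$ and $G$ by $t_e$, which does not change $YG^{-1}$. Then $Y=V_j+O(\sigma)$. Since $H\le h^{b_j}\le\sigma$, (2) gives $G=A_jY+O(H)=I+O(\sigma)$, and $A_lY=O(h^{b_j})$ for $l>j$. Multiplying on the right by $G^{-1}$ gives the result. ∎

**LEMMA 2.** *Suppose that $C_j$ is called at $x=x^*+O(H)$. For $l\ge j$, suppose that $V_l=O(1)$, with $\delta(V_l)=O(\sigma)$ if block $l$ awaits renewal and $\delta(V_l)=O(h^{b_l})$ otherwise. Then the call is well-defined, changes each $V_l$ by $O(\sigma)$, and leaves $\delta(V_l)=O(h^{b_l})$ for all $l\ge j$. It returns a point $x'$ with*

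$$\|x'-x\|=O(r_j(x)),\qquad r_j(x')=O(h^{b_j}r_j(x)).$$

*Proof.* We use downward induction on $j$. Applying the assertion for $j+1$ a total of $b_j/b_{j+1}$ times gives, for $u=x^*+O(H)$,

$$\|\Phi_j(u)-u\|=O(r_{j+1}(u)),\qquad r_{j+1}(\Phi_j(u))=O(h^{b_j}r_{j+1}(u)).\tag{4}$$

It also gives the assertions about $V_l$ for $l>j$. For $j=m$, (4) is trivial.

Thus step 1 yields $\|z-x\|+\|F_j(z)\|=O(r_j(x))$ and $r_{j+1}(z)=O(h^{b_j}r_j(x))$, where $r_j(x)=O(H)$.

If step 2 is performed, (2) shows that $r_{j+1}(z+Hv_e)=O(\sigma H)$. By (4), Lemma 1 applies with $t_e=H$. In either case $\delta(V_j)=O(h^{b_j})$ at step 3, and (3) completes the proof. ∎

**LEMMA 3.** *Suppose that an iteration begins with all $V_j=O(1)$ and*

$$\|x-x^*\|\le\sigma h,\qquad\delta(V_j)\le\sigma g,\qquad h\le\sigma g,\qquad g\le\sigma.\tag{5}$$

*Then it is well-defined and changes each $V_j$ by $O(\sigma)$. It ends with error $O(h^Kg^p)$ and with all $\delta(V_j)=O(h)$.*

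*Proof.* In the opening step $H=h$ and all $b_j=1$. Put $t_e=hg^{e-1}$. We claim that $u_{e-1}=x^*+O(\sigma t_e)$ for $e=1,\dots,p+1$. For $e=1$ this is part of (5).

If the claim holds for some $e\le p$, then $r_2(u_{e-1}+t_ev_e)=O(\sigma t_e)$ by (2). Hence (4) gives

$$y_e=x^*+t_e(v_e+O(\sigma)),\qquad r_2(y_e)=O(ht_e).$$

By (3) and (5), $r_1(u_e)=O((h+\sigma g)t_e)=O(\sigma t_{e+1})$, which proves the claim.

By (4) again, $z=x^*+O(\sigma t_{p+1})$ and $r_2(z)=O(ht_{p+1})$. So Lemma 1 applies, and the new $V_1$ has $\delta(V_1)=O(h)$. By (3), the opening step returns a point with error $O(ht_{p+1})=O(h^2g^p)$.

Lemma 2 now applies to every later call of $C_1$. Indeed, at a change of stage, a block which is not due keeps its value of $b_l$, and a block which is due has $\delta(V_l)=O(h)=O(\sigma)$. Each call in stage $\tau$ multiplies the error by $O(h^{\lambda^\tau})$. Stage $\tau$ therefore ends with error $O(h^{\lambda^{\tau+1}}g^p)$. ∎

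*Proof of Theorem 1.* Let $h_i,g_i,L_i$ be the values in iteration $i$. Put $\sigma_0=\theta^{1/4}$ and $\sigma_{i+1}=1/L_i$. For small $\theta$ we have $g_i<1$ and $h_{i+1}\le h_i^{3/2}$ for all $i$. So $\sum\sigma_i\le\theta^{1/4}+3/L_0$, which tends to zero with $\theta$.

Initially the error and each $\delta(V_j)$ are $O(\theta)$. Thus (5) holds with $\sigma=\sigma_0$, and $\|V_j\|\le2\|A^{-1}\|$.

Suppose that (5) and $\|V_j\|\le3\|A^{-1}\|$ hold at the start of iterations $0,\dots,i$. By Lemma 3 the matrices have changed by $O(\sum\sigma_i)$ in all, so their bound persists. The lemma also gives

$$\|x_{i+1}-x^*\|=O(h_{i+1}/L_i^2),\qquad\delta(V_j)=O(g_{i+1}/L_i^2),$$

with constants independent of $i$. Moreover $h_{i+1}/g_{i+1}\le h_i\le1/L_i$ and $g_{i+1}=L_i^2h_i\le1/L_i$. Hence (5) holds for iteration $i+1$, if $\theta$ is small enough.

It follows that $\|x_i-x^*\|\le e^{-L_i}$ for all $i$, where

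$$L_{i+1}=KL_i+pL_{i-1}-2\log L_i-2p\log L_{i-1}\qquad(i\ge1).$$

For any $\kappa\in(0,1)$, eventually $L_{i+1}\ge\kappa(KL_i+pL_{i-1})$. So $\liminf L_i^{1/i}$ is at least the positive root of $t^2=\kappa(Kt+p)$. Letting $\kappa\to1$ completes the proof. ∎

**LEMMA 4.** *In a binary design, a component $d\in B_l$ has rate*

$$\nu_d\le\frac{n_l+\lambda-1}{\log K}+16(2\lambda-1)\,\psi\big(\min\{d,(2\lambda)^P\}\big).$$

*Proof.* Let $c$ be the class of $d$. Stage 0 contributes $n_l+\lambda-1$ to (1). Every other stage $\tau$ is an odd multiple of $Q/2$ for one $Q\in\{2,4,\dots,P\}$, and each $Q$ occurs $P/Q$ times.

In passing from $\tau-1$ to such a $\tau$, the residue modulo $Q$ increases by one and the higher binary digits do not change. Hence $D_e(\tau)=D_e(\tau-1)+1$ for $e\ge Q-1$, and only classes $e\le Q-2$ can be due. Such a class has at most $(2\lambda-1)(2\lambda)^e$ members, and $D_c-D_e\le c-e$ for $e\le c$. The stage therefore contributes at most

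$$(\lambda-1)\lambda^c+(2\lambda-1)\sum_{e=0}^{\min(c,Q-2)}(2\lambda)^e\lambda^{c-e}\le\tfrac12(2\lambda-1)\lambda^c\,2^{\min(c+2,Q)}.$$

For $s=c+2$ we have $\sum_Q2^{\min(s,Q)}/Q\le4\cdot2^s/s$. Indeed, the terms with $Q\le s$ at least double at each step, those with $Q>s$ halve, and none exceeds $2^s/s$. Thus

$$q_l\le n_l+\lambda-1+8P(2\lambda-1)\frac{(2\lambda)^c}{c+2}.$$

Now $(2\lambda)^c/(c+2)\le\log(2\lambda)\,\psi((2\lambda)^c)$ and $\log(2\lambda)\le2\log\lambda$. Also $(2\lambda)^c\le\min\{d,(2\lambda)^P\}$. Dividing by $\log\rho\ge P\log\lambda$ gives the result. ∎

*Proof of Theorem 2.* Take a binary design with $\lambda=2$ and $P\ge3(1+\log n)$, and use the classes as blocks. Then $n_l+1\le4d$ for $d\in B_l$. The two terms in Lemma 4 are at most $2\psi(d)$ and $48\psi(d)$. ∎

## 6. A bound for arbitrary methods

Consider any deterministic method started at $x_0=0$. At time $t=1,2,\dots$ it evaluates one component at one point $u_t$, both chosen in any way from the earlier results. Let $z_t$ be its approximation after $t$ evaluations, and let $N_d(t)$ be the number of these spent on $f_d$.

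**THEOREM 3.** *For each such method and each $\varepsilon\in(0,\frac12]$, there is an $f$ satisfying* (A) *on all of $R^n$, with $\|x^*\|\le\varepsilon$, $\|J-I\|\le\varepsilon$ and $M\le\varepsilon$, and there are numbers $\alpha_t\ge1$, with the following properties.*

(a) *$-\log\|z_t-x^*\|\le C(t+1)^2\alpha_t$, where $C$ does not depend on $t$.*

(b) *For every $t$, every numbering of the components, all $w_1\ge\dots\ge w_n\ge0$ and all $\kappa\ge1$,*

$$\sum_dw_dN_d(t)\ge\Psi_\kappa\log\frac{\alpha_t}{\kappa n},\qquad\text{where}\quad\Psi_\kappa=\frac{\kappa}{\kappa+1}\sum_d\frac{d\,w_d}{1+\log(\kappa d)}.$$

(c) *Let $s\in\{1,\dots,n\}$ and $s'=\binom{n+1}2-\binom s2$. If $e^{-\beta s}+2e^{-\beta s'}\le1$, then $\alpha_t=O(e^{\beta t})$.*

Number the components so that $N_1(t)\le\dots\le N_n(t)$. Apply (b) with $\kappa=1$, the first $d$ weights equal to one, and the rest zero. Since $\sum_{e\le d}\psi(e)\ge d\psi(d)/2$, we obtain

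$$N_d(t)\ge\tfrac14\psi(d)\log(\alpha_t/n).\tag{6}$$

In view of (a), this shows that all the rates of Theorem 2 are best possible up to a constant factor.

The proof follows the method with a system of exponents. Roughly, $a_i(t)$ measures the number of digits of $f_i$ which are known near the zero at time $t$.

Put $a_i(0)=1$ and $\alpha_t=\min_ia_i(t)$. Evaluation $t$ is given the *mark* $\alpha_{t-1}$. Suppose that it is an evaluation of $f_i$. Let $\mu_d$ be the mark of the $d$th most recent earlier evaluation of $f_i$, or 1 if there is none. Let $a_{(1)}\le\dots\le a_{(n)}$ be the exponents at time $t-1$, in increasing order. Set

$$a_i(t)=\min_{1\le d\le n}\big(a_{(d)}+\mu_d\big),\tag{7}$$

and leave the other exponents unchanged. We call $a_i(t)$ the *level* of evaluation $t$. It exceeds the mark.

By induction, exponents and marks never decrease, since each term in (7) is at least its value at the previous evaluation of $f_i$. Taking $d=1$ in (7) then shows that $a_j(t)\le2\alpha_t$ for all $j$ and $t$.

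**LEMMA 5.** *Let $\omega=1/(5n(n+3))$. Given $n+3$ affine functions on a parallelepiped in $R^n$, there is a point of it at which each has at least $\omega$ times its maximum modulus.*

*Proof.* We may take the parallelepiped to be $[-1,1]^n$. Consider $c_0+\sum c_jx_j$ with maximum modulus 1. If $\sum_{j\ge1}|c_j|\le\frac14$, its modulus is everywhere at least $\frac12$. Otherwise $|c_j|\ge1/(4n)$ for some $j\ge1$, and the modulus is below $\omega$ on a fraction at most $4n\omega$ of the cube. Since $4n\omega(n+3)<1$, the required point exists. ∎

*Proof of Theorem 3*(a). For a scalar function $\phi$ on $R^n$, let $\|\phi\|_*$ be the largest of $\sup|\phi|$, $\sup\|\nabla\phi\|$ and the Lipschitz constant of $\nabla\phi$.

Fix a smooth $\chi$ which equals 1 for $\|x\|\le\frac12$ and 0 for $\|x\|\ge1$. There is a constant $C_0\ge1$ such that

$$\big\|R\,\ell(x)\,\chi((x-\xi)/R)\big\|_*\le C_0\tag{8}$$

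whenever $R\le1$, $\ell$ is affine, $\|\nabla\ell\|\le1$, and $|\ell|\le2R$ on the ball $\|x-\xi\|\le R$. Put $\theta_0=R_0=1$ and, for $t\ge1$,

$$\gamma_t=\frac{\omega\varepsilon2^{-t}}{8n},\qquad\theta_t=\frac{\omega\gamma_t}{4C_0}\,\theta_{t-1},\qquad R_t=\theta_t^{\alpha_{t-1}}.$$

We construct systems $f^t$ with zeros $\xi_t$. Let $U_t$ be the closed ball of radius $R_t$ about $\xi_t$. We maintain three properties.

(i) $f^t$ agrees with the first $t$ answers, and $\|f^t_j-f^{t-1}_j\|_*\le\varepsilon2^{-t}/n$ for each $j$.

(ii) $U_t$ lies in the ball of radius $R_{t-1}/2$ about $\xi_{t-1}$. Both $u_t$ and $z_{t-1}$ are at distance at least $R_t$ from $U_t$.

(iii) For each $j$ there is a function $\phi_j$ which vanishes wherever $f_j$ has been evaluated, is affine on $U_t$, and satisfies $\|\phi_j\|_*\le1$ and $|\phi_j(\xi_t)|\ge\theta_t^{a_j(t)}$.

Begin with $f^0(x)=x$ and $\phi_j=1$, so that (iii) holds for $t=0$.

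Suppose that the method now asks for $f_i(u_t)$. Write $\theta,\xi,a_j,\alpha$ for the values at time $t-1$, and $\gamma=\gamma_t$. Let $\tilde A$ be the Jacobian of $f^{t-1}$ at $\xi$. By (i), both $\tilde A$ and its inverse have norm at most 2. Define

$$\Pi=\{\xi+\tilde A^{-1}\zeta:\ |\zeta_j|\le\gamma\theta^{a_j}\text{ for all }j\}.$$

For $x\in\Pi$ we have $\|x-\xi\|\le2\sqrt n\,\gamma\theta^\alpha\le R_{t-1}/4$. Since $a_j\le2\alpha$, we also have

$$|f_j^{t-1}(x)|\le\gamma\theta^{a_j}+2n\gamma^2\theta^{2\alpha}\le2\gamma\theta^{a_j}.\tag{9}$$

Let $d$ attain the minimum in (7). Let $t'$ be the time of the $d$th most recent earlier evaluation of $f_i$, or 0 if there is none. In either case $R_{t'}\ge\theta^{\mu_d}$. All points used up to time $t'$ lie outside $U_{t'}$. At most $d$ points, including $u_t$, are used for $f_i$ at times in $(t',t]$.

The columns of $\tilde A^{-1}$ belonging to the $d$ smallest exponents span a space of dimension $d$. This space contains a unit vector $v$ orthogonal to the differences of those points. So $\ell(x)=v^T(x-u_t)$ vanishes at all of them. Both points $\xi\pm\frac12\gamma\theta^{a_{(d)}}v$ lie in $\Pi$, and hence

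$$\max_\Pi|\ell|\ge\tfrac12\gamma\theta^{a_{(d)}}.\tag{10}$$

If $\ell$ has no zero in $U_{t'}$, those points lie outside $U_{t'}$, and we replace $\ell$ by the constant $R_{t'}$. This preserves (10), since $R_{t'}\ge\theta^\alpha$. In both cases

$$\phi(x)=C_0^{-1}R_{t'}\,\ell(x)\,\chi\big((x-\xi_{t'})/R_{t'}\big)$$

vanishes at every point used for $f_i$ up to time $t$, and $\|\phi\|_*\le1$ by (8).

Let $v'$ be the unit vector along a column of $\tilde A^{-1}$ with smallest exponent. Each of $v'^T(x-u_t)$ and $v'^T(x-z_{t-1})$ has maximum modulus at least $\frac12\gamma\theta^\alpha$ on $\Pi$. Choose $\xi_t\in\Pi$ by applying Lemma 5 to these two functions, to $\ell$, and to $\phi_1,\dots,\phi_n$. Since $R_t\le\frac14\omega\gamma\theta^\alpha$, property (ii) holds.

Now put

$$f_j^t=f_j^{t-1}-\frac{f_j^{t-1}(\xi_t)}{\phi_j(\xi_t)}\,\phi_j\qquad(j=1,\dots,n),$$

and give the answer $f_i^t(u_t)$. We have $|\phi_j(\xi_t)|\ge\omega\theta^{a_j}$, so by (9) the coefficients are at most $2\gamma/\omega$ in modulus. This gives (i).

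Finally, replace $\phi_i$ by $\phi$. By (ii), $\phi=C_0^{-1}R_{t'}\ell$ on $U_t$. So it is affine there, and

$$|\phi(\xi_t)|\ge\frac{\omega\gamma}{2C_0}\,\theta^{\mu_d+a_{(d)}}\ge\theta_t^{a_i(t)}.$$

For $j\ne i$ we have $|\phi_j(\xi_t)|\ge\omega\theta^{a_j}\ge\theta_t^{a_j}$. Thus (iii) holds, and the step is complete.

By (i), the $f^t$ converge to a system $f$ which agrees with every answer and satisfies $\|f_j-x_j\|_*\le\varepsilon/n$. It has the stated bounds, and its unique zero $x^*=\lim\xi_t$ lies in every $U_t$. By (ii), $\|z_t-x^*\|\ge\theta_{t+1}^{\alpha_t}$. Since $\log(1/\theta_t)=O(t^2)$, (a) follows. ∎

The remaining parts use only (7). For $y>1$, we say that $f_i$ *crosses* $y$ at its first evaluation with level at least $y$.

*Proof of Theorem 3*(b). We may assume that $\alpha_t>\kappa n$. Let $\kappa n<y\le\alpha_t$, so that every component crosses $y$ by time $t$. Let $d_i(y)$ be the number of exponents below $y$ just before $f_i$ crosses. The numbers $d_i(y)$ form a permutation of $1,\dots,n$.

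Fix $i$, and put $D=\kappa i$ and $d=d_i(y)$. Suppose that the crossing level is at least $y(1+1/D)$. Since $a_{(d)}<y$, (7) gives $\mu_d>y/D>1$. So $f_i$ has $d$ earlier evaluations with marks in $(y/D,y)$. In all cases, counting evaluations of $f_i$ up to time $t$, we therefore have

$$\min(d_i(y),D)\le\#\{\text{marks in }(y/D,y)\}+D\cdot\#\{\text{levels in }[y,y(1+1/D))\}.$$

Integrate with respect to $dy/y$. Each evaluation contributes at most $\log D+D\log(1+1/D)\le1+\log D$ on the right. Hence

$$N_i(t)\ge\frac1{1+\log(\kappa i)}\int_{\kappa n}^{\alpha_t}\min(d_i(y),\kappa i)\,\frac{dy}y.\tag{11}$$

Now fix $y$ and $k\le n$, and suppose that $d_i(y)>\kappa i$ for exactly $b$ indices $i\le k$. As the $d_i(y)$ are distinct positive integers,

$$\sum_{i\le k}\min(d_i(y),\kappa i)\ge\kappa\binom{b+1}2+\binom{k-b+1}2\ge\frac\kappa{\kappa+1}\sum_{i\le k}i.$$

Here we used $\kappa b^2+(k-b)^2\ge\kappa k^2/(\kappa+1)$.

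The weights $w_i/(1+\log(\kappa i))$ are nonnegative and nonincreasing. Summation by parts shows that the sum of the numbers $\min(d_i(y),\kappa i)$ with these weights is at least $\Psi_\kappa$. Together with (11), this proves (b). ∎

*Proof of Theorem 3*(c). We may assume that $\alpha_t\to\infty$. Arrange the levels of all evaluations as $y_1\le y_2\le\cdots$. Every evaluation after time $t$ has level above $\alpha_t$, so $\alpha_t<y_{t+1}$. It suffices to prove that

$$y_k\le y_{k-s}+2y_{k-s'}\qquad(k>s'),\tag{12}$$

for then $y_k=O(e^{\beta k})$ by induction. (Note that $s'\ge n\ge s$.)

Write $y_{k-s}=y-\eta$ and $y_k=y+\eta$. If $\eta\le1$, then (12) is clear, so let $\eta>1$. Call a component *exceptional* if it has a level in $(y-\eta,y+\eta)$. At most $s-1$ components are exceptional.

Let $f_i$ cross $y$ with level $\bar a_i$, and let $e_i$ be the number of exponents not exceeding $\bar a_i-\eta$ just before the crossing. If $e_i\ge1$, then (7) gives $\mu_{e_i}\ge\eta>1$. Hence $f_i$ has at least $e_i$ evaluations with levels in $(\eta,y)$.

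Suppose that $f_j$ crosses $y$ no earlier than $f_i$, allowing $j=i$. Let $a_j$ be its exponent just before $f_i$ crosses. If $f_i$ is not exceptional, then $a_j<y\le\bar a_i-\eta$. If $f_j$ is not exceptional, then $a_j\le y-\eta\le\bar a_i-\eta$. So $j$ is counted in $e_i$ unless both are exceptional, and

$$\sum_ie_i\ge\binom{n+1}2-\binom s2=s'.$$

At most $k-1$ levels are below $y$, and at least $s'$ of them exceed $\eta$. Therefore $y_{k-s'}>\eta$, which proves (12). ∎

## 7. A comparison of efficiencies

Let $w(S)$ be the cost of evaluating the components in a set $S$ at one point. We assume that $w$ is nondecreasing, vanishes only on the empty set, and is *submodular*:

$$w(S\cup S')+w(S\cap S')\le w(S)+w(S').$$

This covers additive costs $w(S)=\sum_{d\in S}w_d$. It also covers components which share subroutines, each paid for once per point.

Let $E_{\rm opt}$ be the supremum of the efficiencies which a deterministic method can guarantee under (A), from all sufficiently close starting points. Put $S_d=\{d,\dots,n\}$ and

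$$\Psi=\min\sum_{d=1}^n\psi(d)\big(w(S_d)-w(S_{d+1})\big),$$

where the minimum is over all numberings of the components. For additive costs, numbered so that $w_1\ge\dots\ge w_n$, this is $\sum w_d\psi(d)$.

**THEOREM 4.** *The following bounds hold, and in each case the lower bound is achieved by methods of § 3.*

(a) *For additive costs, $1/(50\Psi)\le E_{\rm opt}\le2/\Psi$.*

(b) *For submodular costs, $1/(125\Psi)\le E_{\rm opt}\le4/\Psi$.*

(c) *Let $n\to\infty$, with additive costs $w_1\ge\dots\ge w_n$ which may depend on $n$. If $\sum_{d\le n^{1-\varepsilon}}w_d\psi(d)=o(\Psi)$ for each fixed $\varepsilon>0$, then $E_{\rm opt}\sim1/\Psi$.*

(d) *For the equal additive costs $w_d=1/n$,*

$$\log n-\log\log n-O(1)\ \le\ \tfrac n2E_{\rm opt}\ \le\ \log n-\tfrac12\log\log n+O(1).$$

*Proof.* For the upper bounds, treat a joint evaluation as several consecutive ones, and let $z_t$ be the latest iterate. Let $W(t)$ be the work done by time $t$. It is at least a positive multiple of $t$. So on the systems of Theorem 3 the efficiency is at most $\limsup(\log\alpha_t)/W(t)$.

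(a) Use Theorem 2, and Theorem 3(b) with $\kappa=1$.

(b) Number the components as in (6), and put $w_d=w(S_d)-w(S_{d+1})\ge0$. For $d\in S$, submodularity gives $w_d\le w(S\cap S_d)-w(S\cap S_{d+1})$. Summing gives $\sum_{d\in S}w_d\le w(S)$, as in Edmonds (1970). Hence, by (6),

$$W(t)\ge\sum_dw_dN_d(t)\ge\tfrac14\Psi\log(\alpha_t/n).$$

For the lower bound, take a numbering which attains $\Psi$. With $\psi(0)=0$ we have $\Psi=\sum_d(\psi(d)-\psi(d-1))\,w(S_d)$. The method of Theorem 2 has $1/E\le50\sum_{4^c\le n}\psi(4^c)\,w(S_{4^c})$. For $c\ge1$ we have $\psi(4^{c-1})\le\frac35\psi(4^c)$, so for all $c\ge0$

$$\psi(4^c)\,w(S_{4^c})\le\tfrac52\sum_{4^{c-1}<d\le4^c}\big(\psi(d)-\psi(d-1)\big)\,w(S_d).$$

Summing over $c$ gives $1/E\le125\Psi$.

(c) For fixed $\kappa$, the hypothesis gives $\Psi_\kappa\sim\kappa\Psi/(\kappa+1)$. The upper bound follows from Theorem 3(b), since $\kappa$ may be arbitrarily large.

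For the lower bound, fix $\varepsilon\in(0,\frac13)$ and put $\Lambda=3^{1/\varepsilon}$. For large $n$ there is a power of two $P$ such that $X=n^{(1-2\varepsilon)/P}$ lies in $[\Lambda,\Lambda^2)$. Put $\lambda=\lfloor X/2\rfloor\ge X/3\ge X^{1-\varepsilon}$. Then $\lambda$ is bounded, $K\ge n^{1-3\varepsilon}$, and $(2\lambda)^P\le n^{1-2\varepsilon}$.

Use the binary design with blocks of size one. Lemma 4 gives $\nu_d=O(\psi(d))$ for all $d$, and $\nu_d\le(1+o(1))\psi(d)/(1-3\varepsilon)$ uniformly for $d>n^{1-\varepsilon}$. Hence $\sum w_d\nu_d\le(1+o(1))\Psi/(1-3\varepsilon)$, and $\varepsilon$ is arbitrary.

(d) The lower bound is Brent's. It also follows from Theorem 1 with $P=1$, blocks of size one and $K=\lceil n/\log n\rceil$.

For the upper bound, take $s=\lceil n/\sqrt{\log n}\,\rceil$ in Theorem 3(c), so that $s'=\frac12n^2(1+O(1/\log n))$. Define $\beta$ by $\beta s'=\log n-\frac12\log\log n+1$. Then

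$$1-e^{-\beta s}\sim\frac{2\sqrt{\log n}}n,\qquad2e^{-\beta s'}=\frac{2\sqrt{\log n}}{en}.$$

The condition on $\beta$ therefore holds for large $n$. Since $W(t)=t/n$, we obtain $E_{\rm opt}\le n\beta$. ∎

For additive costs, put $\Sigma_0=\sum w_d$ and $\Sigma_1=\sum d\,w_d$. With the best numbering and the best $k$, Brent's theorem guarantees the efficiency

$$E_T=\max_{k\ge1}\frac{\log(k+1)}{\Sigma_1+k\Sigma_0}.$$

Theorem 1 gives a strictly larger value for every $n$ and all such costs. If $\Sigma_1/\Sigma_0\to\infty$, then $E_T\sim\Sigma_1^{-1}\log(\Sigma_1/\Sigma_0)$. Table 1 follows from this and Theorem 4.

**TABLE 1.** *Efficiencies for large $n$*

| Costs | $E_T$ | Nested methods, and $E_{\rm opt}$ | Gain |
|---|---|---|---|
| $w_d=d^{-s}$, $1<s<2$ | $\sim(2-s)^2n^{s-2}\log n$ | $\sim(2-s)n^{s-2}\log n$ | $\sim1/(2-s)$ |
| $w_d=d^{-2}$ | $\sim\log\log n/\log n$ | $\Theta(1/\log\log n)$ | $\Theta(\log n/(\log\log n)^2)$ |
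| $w_1=n^2/\log n$, others 1 | $\sim2n^{-2}\log\log n$ | $\Theta(n^{-2}\log n)$ | $\Theta(\log n/\log\log n)$ |

For equal costs and large $n$, Theorem 4(d) shows that the gain must be small. As a finite example, take $n=10$, $P=1$, $K=5$, $p=3$, and the other blocks of size one. An iteration uses 98 component evaluations and has order at least $(5+\sqrt{37})/2$. The efficiency is at least 0.1747, against $E_T=0.1706$.

## 8. Some limitations and open problems

Our results concern local behavior in exact arithmetic. We give no explicit radius of convergence, and the step sizes were chosen to simplify the proofs. The figures in §§ 2 and 7 come from the formulas, not from experiments. Theorem 3 applies to deterministic methods which must handle every system satisfying (A). It does not cover randomized methods or smoother classes of systems.

The constants in Theorem 4(a) and (b) have not been optimized, and we do not know the asymptotic constant for costs such as $w_d=d^{-2}$. For equal costs, Theorem 4(d) places the coefficient of $\log\log n$ between $-1$ and $-\frac12$, but does not determine it.
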